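\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dl}{\lozenge_l}
\newcommand{\dr}{\lozenge_r}
\newcommand{\Dr}{\Box_r}
\newcommand{\len}{\mathsf{len}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\Req}{\mathit{Req}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\Right}{\mathit{Right}}
\newcommand{\Left}{\mathit{Left}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Pa}{\mathsf{P}}
\newcommand{\Gl}{\mathsf{G}}
\newcommand{\Hi}{\mathsf{H}}
\newcommand{\Alw}{\mathsf{Alw}}

\title{A Short Proof that MPNL over the Integers is EXPSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

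\begin{document}
\maketitle

\begin{abstract}
Metric Propositional Neighborhood Logic (MPNL) is an interval temporal logic
that can refer to the left and right neighbors of an interval and compare
interval lengths with constants. Bresolin, Montanari, Sala, and Sciavicco
proved that its satisfiability problem, with constants written in binary, is
EXPSPACE-complete over finite linear orders, the naturals, and the integers.
We give a short proof of their theorem. By coloring the points of a model with
quadratically many colors, we replace the labeling of its intervals by a
labeling of its points, which a linear temporal logic formula of exponential
size can check. No point is ever added or removed, so one argument covers all
the domains. The only complexity result we use is the classical PSPACE bound
for linear temporal logic.
\end{abstract}

\section{Introduction}

In an interval temporal logic, a formula is true or false of a period of time.
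The standard example is the logic HS of Halpern and Shoham~\cite{HS}, whose
modalities correspond to Allen's relations between intervals. An atomic
proposition of HS is a binary relation on time points, and HS is undecidable
over the usual linear orders. Keeping only the modalities for \emph{meets} and
\emph{met by} gives Propositional Neighborhood Logic, which is
decidable~\cite{PNL}.

Its metric extension, MPNL, adds comparisons of the length of an interval with
integer constants. MPNL was shown to be decidable over the naturals
in~\cite{MPNL}, with a 2NEXPTIME bound for constants written in binary, and
EXPSPACE-hardness comes from~\cite{RPNL}. Bresolin, Montanari, Sala, and
Sciavicco~\cite{BMSS11,BMSS13} closed the gap, proving EXPSPACE-completeness
over finite linear orders, the naturals, and the integers. The proof
in~\cite{BMSS11} contracts a model between two points with equivalent counting
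configurations, and then repairs the witnesses lost in the contraction. For
$\bbN$ and for $\bbZ$, it further defines a notion of finite generator, shows
how to unfold a generator into a model, and bounds its size. A dedicated
algorithm finally searches for a generator.

In this paper, we prove the same theorem without contractions, counters, or
generators. The obstacle to describing a model point by point is that both
endpoints of an interval may use it as a witness, and may want different
formulae to hold on it. We remove this obstacle by a coloring. Each point $y$
announces, for each of its witness intervals $[x',y]$, the color of $x'$ and
the label of the interval. A point $x$ may use $[x,y]$ as a witness only if it
agrees with whatever $y$ has announced for the color of $x$. This rule excludes
conflicts. Moreover, every model obeys it, provided that $x$ is colored
differently from the other left witnesses of its right witnesses, and few
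colors suffice for that. What remains is a property of words, which we write
down in linear temporal logic (LTL). The resulting procedure takes space
$2^{O(n^2)}$ on formulae of length $n$. The exponent is linear
in~\cite{BMSS11}, but this does not affect the theorem.

Several ingredients come from work on two-variable first-order logic. The
closest are Pratt-Hartmann's star types and chromatic structures~\cite{PH}.
Our cards are an ordered form of star types. His colors separate elements
linked by one or two \emph{mutual} witness steps, which form a graph of bounded
degree; our steps need not be mutual, and only the out-degree is bounded. Over
ordered structures, the usual way to deal with witness conflicts adapts the
kings and court of~\cite{GKV}: one selects extremal elements of each type, adds
their witnesses, and redirects the witnesses of the other
elements~\cite{Otto,ZH}. A recent streamlined version, for finite structures,
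is in~\cite{BKS}. Toru\'nczyk and Zeume~\cite{TZ} use courts to eliminate
binary predicates, at a cost that~\cite{BKS} estimates as doubly exponential.
The coloring needs neither extremal elements nor redirection, which is why
infinite domains require no separate treatment. Temporal logic has been applied
to two-variable logic before, for instance in~\cite{EVW,Mich}.

Section~\ref{sec:logic} recalls the logic, and Section~\ref{sec:atoms} restates
satisfiability in terms of labeled intervals. Section~\ref{sec:words} contains
the coloring argument. Section~\ref{sec:procedure} derives the decision
procedure from it, and Section~\ref{sec:complete} adds the lower bound.

\section{The logic MPNL}\label{sec:logic}

The formulae of MPNL are given by
\[
\varphi ::= p \mid \len_{<k} \mid \neg\varphi \mid \varphi\vee\varphi
\mid \dl\varphi \mid \dr\varphi ,
\]
where $p$ is an atomic proposition and $k\in\bbN$ is written in binary. We
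abbreviate $\neg\dr\neg\varphi$ by $\Dr\varphi$, and
$\len_{<k+1}\wedge\neg\len_{<k}$ by $\len_{=k}$.

A \emph{domain} is a non-empty set $D\subseteq\bbZ$. Its \emph{intervals} are
the pairs $[x,y]$ with $x,y\in D$ and $x\le y$. A \emph{model} $M$ over $D$
specifies which atomic propositions hold on each interval. The Boolean
connectives have their usual meaning, and
\begin{itemize}
\item $M,[x,y]\Vdash\len_{<k}$ iff $y-x<k$;
\item $M,[x,y]\Vdash\dl\psi$ iff $M,[z,x]\Vdash\psi$ for some $z\le x$ in $D$;
\item $M,[x,y]\Vdash\dr\psi$ iff $M,[y,z]\Vdash\psi$ for some $z\ge y$ in $D$.
\end{itemize}
Thus the truth of $\dl\psi$ depends only on $x$, and that of $\dr\psi$ only on
$y$. A formula is \emph{satisfiable over $D$} if it holds on some interval of
some model over $D$. It is satisfiable over a class of domains if it is
satisfiable over some member of the class.

We consider five \emph{basic classes}: the finite linear orders
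$\{0,\dots,h\}$, for $h\in\bbN$; the three classes consisting of $\bbN$, of
$-\bbN$, and of $\bbZ$ alone; and the class of all domains. In the last class,
lengths are inherited from $\bbZ$. If lengths are instead counted in steps of
$D$, then every domain is isomorphic to a member of one of the first four.

\section{Requests, atoms, and labelings}\label{sec:atoms}

Fix a formula $\varphi$ of length $n$. Let $\Sub$ be the set of subformulae of
$\dr\varphi$. Its members of the form $\dl\psi$ or $\dr\psi$ are called
\emph{requests}. We denote the set of requests by $\Req$ and put $m=|\Req|$, so
that $1\le m\le n+1$. Let $K\le 2^n$ be the maximum of $1$ and the constants in
$\varphi$, and let
\[
\ell(x,y)=\min(y-x,K).
\]
For every $k\le K$, we have $\ell(x,y)<k$ iff $y-x<k$.

We describe an interval by the requests true at its two endpoints, its
truncated length, and its atomic propositions.

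\begin{definition}\label{def:atom}
Let $A=(s,t,e,v)$, where $s,t\subseteq\Req$, $e\in\{0,\dots,K\}$, and $v$ is a
set of atomic propositions of $\varphi$. For $\psi\in\Sub$, define
$A\models\psi$ by the Boolean rules and by
\[
\begin{array}{ll}
A\models p \text{ iff } p\in v, &
A\models\len_{<k} \text{ iff } e<k,\\[2pt]
A\models\dl\psi \text{ iff } \dl\psi\in s,\qquad &
A\models\dr\psi \text{ iff } \dr\psi\in t.
\end{array}
\]
We call $A$ an \emph{atom} if $s$ contains every request $\dr\psi$ with
$A\models\psi$, and $t$ contains every request $\dl\psi$ with $A\models\psi$.
\end{definition}

Given a map $\tau:D\to2^{\Req}$, we say that an atom $(s,t,e,v)$ \emph{fits}
$[x,y]$ if $s=\tau(x)$, $t=\tau(y)$, and $e=\ell(x,y)$.

\begin{definition}\label{def:labeling}
A \emph{fulfilling labeling} of $D$ consists of a map $\tau:D\to2^{\Req}$ and,
for every interval $[x,y]$, an atom $\cL(x,y)$ that fits it, such that:
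\begin{itemize}
\item[(L1)] if $\dl\psi\in\tau(y)$, then $\cL(x,y)\models\psi$ for some
$x\le y$ in $D$ (a \emph{left witness} of $y$);
\item[(L2)] if $\dr\psi\in\tau(x)$, then $\cL(x,y)\models\psi$ for some
$y\ge x$ in $D$ (a \emph{right witness} of $x$);
\item[(L3)] $\dr\varphi\in\tau(x)$ for some $x\in D$.
\end{itemize}
\end{definition}

The next statement is the usual truth lemma; compare
\cite[Proposition~1]{BMSS11}.

\begin{proposition}\label{prop:truth}
The formula $\varphi$ is satisfiable over $D$ iff $D$ has a fulfilling
labeling.
\end{proposition}

\begin{proof}
Let $\varphi$ hold on some interval of a model $M$ over $D$. Let $\tau(x)$ be
the set of requests true on $[x,x]$, and put
$\cL(x,y)=(\tau(x),\tau(y),\ell(x,y),v)$, where $v$ consists of the atomic
propositions of $\varphi$ true on $[x,y]$. Since each request depends on one
endpoint only,
\begin{equation}\label{eq:truth}
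\cL(x,y)\models\psi \quad\text{iff}\quad M,[x,y]\Vdash\psi
\end{equation}
for all $\psi\in\Sub$ and all intervals $[x,y]$. If $\psi$ holds on $[x,y]$,
then $\dr\psi$ holds on $[x,x]$ and $\dl\psi$ holds on $[y,y]$. Hence each
$\cL(x,y)$ is an atom, and (L3) holds. Conditions (L1) and (L2) follow from
\eqref{eq:truth} and the semantics.

Conversely, given a fulfilling labeling, define $M$ by the last components of
the atoms. We prove \eqref{eq:truth} by induction on $\psi$. The atomic and
Boolean cases are immediate. By definition, $\cL(x,y)\models\dr\psi$ iff
$\dr\psi\in\tau(y)$. This holds iff $\cL(y,z)\models\psi$ for some $z\ge y$:
one implication is (L2), and the other holds because $\cL(y,z)$ is an atom. By
induction, the last condition is equivalent to $M,[x,y]\Vdash\dr\psi$. The case
of $\dl\psi$ is symmetric. By (L3), (L2), and \eqref{eq:truth}, $\varphi$ holds
on some interval.
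\end{proof}

\section{From labeled intervals to labeled points}\label{sec:words}

In this section, we replace a fulfilling labeling by a word over the same
domain. We use a well-known fact about graphs, whose infinite case is an
instance of the de Bruijn--Erd\H{o}s theorem.

\begin{lemma}\label{lem:color}
The vertices of a finite or countable directed graph of out-degree at most $d$
can be colored with $2d+1$ colors so that distinct vertices joined by an arc
have different colors.
\end{lemma}

\begin{proof}
A finite graph of this kind with $N\ge1$ vertices has at most $dN$ arcs, so
some vertex has at most $2d$ neighbors, counting both directions. Remove it,
color the rest by induction, and give it a color that its neighbors do not
have. For an infinite graph, enumerate the vertices. The proper colorings of
the initial segments of the enumeration form an infinite, finitely branching
tree, and K\"onig's lemma gives a coloring of the whole graph.
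\end{proof}

From now on, a \emph{color} is an element of $\{0,\dots,2m^2\}$. The letters of
our words are as follows.

\begin{definition}\label{def:card}
A \emph{card} is a tuple $(s,c,\lambda,\rho)$, where $s\subseteq\Req$, $c$ is a
color, and
\begin{itemize}
\item $\lambda=((c_1,B_1),\dots,(c_j,B_j))$ is a list of at most $m$ pairs of a
color and an atom, such that for every $\dl\psi\in s$ some $B_h\models\psi$;
\item $\rho=(A_1,\dots,A_i)$ is a list of at most $m$ atoms, such that for
every $\dr\psi\in s$ some $A_h\models\psi$.
\end{itemize}
The card \emph{tolerates} a pair $(c',A)$ of a color and an atom if $B_h=A$ for
every $h$ with $c_h=c'$.
\end{definition}

An atom takes $O(n)$ bits to write down, so there are $2^{O(n^2)}$ cards.

\begin{definition}\label{def:cert}
A \emph{certificate} over $D$ assigns a card
$(\tau(x),c(x),\lambda(x),\rho(x))$ to every $x\in D$ so that:
\begin{itemize}
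\item[(C1)] if $\lambda(y)=((c_1,B_1),\dots,(c_j,B_j))$, then there are points
$y\ge x_1>\dots>x_j$ in $D$ such that, for all $h$, $B_h$ fits $[x_h,y]$ and
$c(x_h)=c_h$;
\item[(C2)] if $\rho(x)=(A_1,\dots,A_i)$, then there are points
$x\le y_1<\dots<y_i$ in $D$ such that, for all $h$, $A_h$ fits $[x,y_h]$ and
the card of $y_h$ tolerates $(c(x),A_h)$;
\item[(C3)] $\dr\varphi\in\tau(x)$ for some $x\in D$;
\item[(C4)] for every interval, there is an atom that fits it.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:cert}
For every domain $D$, the formula $\varphi$ is satisfiable over $D$ iff there
is a certificate over $D$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:truth}, we may replace satisfiability by the existence
of a fulfilling labeling.

Let $(\tau,\cL)$ be a fulfilling labeling. For each point $x$, choose one
witness for each request in $\tau(x)$. Let $W_l(x)$ and $W_r(x)$ be the sets of
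chosen left and right witnesses; each has at most $m$ elements. Draw an arc
from $x$ to $x'$ whenever $x'\in W_l(y)$ for some $y\in W_r(x)$. The out-degree
is at most $m^2$, so Lemma~\ref{lem:color} gives a coloring $c$ of $D$ such
that
\begin{equation}\label{eq:color}
y\in W_r(x),\quad x'\in W_l(y),\quad c(x')=c(x)
\qquad\Longrightarrow\qquad x'=x .
\end{equation}
Let $\lambda(y)$ list the pairs $(c(x),\cL(x,y))$, for $x\in W_l(y)$, by
decreasing $x$. Let $\rho(x)$ list the atoms $\cL(x,y)$, for $y\in W_r(x)$, by
increasing $y$. This gives every point a card. Using the chosen witnesses in
(C1) and (C2), all the conditions are immediate except toleration. So let
$y\in W_r(x)$, and let $(c(x'),\cL(x',y))$, with $x'\in W_l(y)$, be an entry of
$\lambda(y)$ whose color is $c(x)$. By \eqref{eq:color}, $x'=x$, so the atom of
this entry is $\cL(x,y)$. Thus the card of $y$ tolerates $(c(x),\cL(x,y))$.

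Conversely, take a certificate, and fix points as in (C1) and (C2) for all its
lists. Say that $\lambda(y)$ \emph{proposes} $B_h$ for $[x_h,y]$, and that
$\rho(x)$ \emph{proposes} $A_h$ for $[x,y_h]$. The points fixed for one list
are distinct. Hence an interval $[x,y]$, possibly with $x=y$, receives at most
one proposal $B$ from $\lambda(y)$, at most one proposal $A$ from $\rho(x)$,
and no others. Suppose that it receives both. By (C1), $(c(x),B)$ is an entry
of $\lambda(y)$. By (C2), the card of $y$ tolerates $(c(x),A)$. Therefore
$A=B$.

We can thus let $\cL(x,y)$ be the atom proposed for $[x,y]$ if there is one,
and otherwise any atom that fits $[x,y]$, which exists by (C4). Every atom
listed on a card now labels the interval for which it was proposed, so
Definition~\ref{def:card} gives (L1) and (L2). Finally, (L3) is (C3).
\end{proof}

\section{An EXPSPACE decision procedure}\label{sec:procedure}

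It remains to search for a certificate. We use LTL over $\bbZ$, whose models
assign a set of propositional letters to every integer, with the operators $\X$
(at the next position), $\Y$ (at the previous position), $\F$ (now or later),
and $\Pa$ (now or earlier). We put $\Gl\alpha=\neg\F\neg\alpha$,
$\Hi\alpha=\neg\Pa\neg\alpha$, and $\Alw\,\alpha=\Gl\alpha\wedge\Hi\alpha$. A
formula is satisfiable if it holds at position $0$ of some model.

Sistla and Clarke~\cite{SC} proved that satisfiability over $\bbN$ of LTL
formulae with the operators $\X$ and $\F$ is in PSPACE. The bound carries over
to $\bbZ$ by the standard device of folding the line at $0$ (see~\cite{FS} for
a reduction from $\bbZ$ to $\bbN$ in the metric setting). We include the
details.

\begin{proposition}\label{prop:ltl}
Satisfiability over $\bbZ$ of LTL formulae with the operators $\X,\Y,\F,\Pa$ is
in PSPACE.
\end{proposition}

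\begin{proof}
For every subformula $\alpha$ of the input $\theta$, take letters $[\alpha]^+$
and $[\alpha]^-$. At time $i\in\bbN$, they are intended to give the truth
values of $\alpha$ at $i$ and at $-i$. At time $0$, require $[\theta]^+$ and
all the equivalences $[\alpha]^+\leftrightarrow[\alpha]^-$. At all times,
require that the letters of each sign respect the Boolean connectives and that,
for subformulae $\X\alpha$ and $\F\alpha$,
\[
\begin{array}{ll}
{[\X\alpha]^+}\leftrightarrow\X[\alpha]^+, \qquad&
\X[\X\alpha]^-\leftrightarrow[\alpha]^-,\\[2pt]
{[\F\alpha]^+}\leftrightarrow\F[\alpha]^+, &
\X[\F\alpha]^-\leftrightarrow(\X[\alpha]^-\vee[\F\alpha]^-).
\end{array}
\]
For $\Y\alpha$ and $\Pa\alpha$, use the same clauses with the signs exchanged
and with $\Y,\Pa$ in place of $\X,\F$ inside the brackets. This gives a formula
of polynomial size with operators $\X$ and $\F$ only. A model of $\theta$
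satisfies it under the intended reading. Conversely, a model of the new formula
defines a model over $\bbZ$ through the letters $[p]^\pm$, for propositional
$p$. By induction on $\alpha$, and then on $i$, the clauses force every
$[\alpha]^\pm$ to have its intended value, so $\theta$ holds at $0$.
\end{proof}

We use the cards as propositional letters. An assignment of cards to a domain
$D$ is \emph{encoded} by the LTL model in which exactly the card of $x$ holds
at each $x\in D$, and no card holds outside $D$. In a formula, a set of cards
stands for the disjunction of its members.

\begin{lemma}\label{lem:translation}
In time $2^{O(n^2)}$, one can construct an LTL formula $\Theta_\varphi$ that
holds at position $0$ in exactly the encodings of certificates.
\end{lemma}

\begin{proof}
A \emph{pattern} is a list $\sigma=((e_1,U_1),\dots,(e_i,U_i))$, where
$0\le e_h\le K$ and each $U_h$ is a set of cards. We first write a formula
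$\Right(\sigma)$ saying, at $x$, that there are points $x\le y_1<\dots<y_i$
such that $\ell(x,y_h)=e_h$ and $y_h$ carries a card in $U_h$, for all $h$.
This is possible only if, for some $0\le g\le i$, we have $e_1<\dots<e_g<K$ and
$e_h=K$ for all $h>g$. If there is no such $g$, let $\Right(\sigma)=\bot$.
Otherwise, let
\[
\Right(\sigma)=\bigwedge_{h\le g}\X^{e_h}U_h\;\wedge\;
\X^K\F\bigl(U_{g+1}\wedge\X\F(U_{g+2}\wedge\dots\wedge\X\F\,U_i)\bigr),
\]
where $\X^e$ denotes $e$ copies of $\X$, and the last conjunct is omitted if
$g=i$. The mirror image $\Left(\sigma)$ has $\Y$ and $\Pa$ in place of $\X$ and
$\F$.

For an atom $A=(s,t,e,v)$, put $e(A)=e$, and say that $A$ \emph{links} a card
$a$ to a card $b$ if their sets of requests are $s$ and $t$, respectively. Thus
$A$ fits $[x,y]$ iff it links the card of $x$ to that of $y$ and
$e(A)=\ell(x,y)$. For each card $a=(s,c,\lambda,\rho)$, define:
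\begin{itemize}
\item the pattern $\sigma^l_a$, obtained from $\lambda$ by replacing each
$(c_h,B_h)$ with
\[
\bigl(e(B_h),\ \{b : B_h\text{ links $b$ to $a$, and $b$ has color }c_h\}\bigr);
\]
\item the pattern $\sigma^r_a$, obtained from $\rho$ by replacing each $A_h$
with
\[
\bigl(e(A_h),\ \{b : A_h\text{ links $a$ to $b$, and $b$ tolerates }(c,A_h)\}\bigr);
\]
\item for $0\le e\le K$, the pattern $\sigma_{a,e}$ whose only entry is
\[
\bigl(e,\ \{b : \text{no atom $A$ with $e(A)=e$ links $a$ to $b$}\}\bigr).
\]
\end{itemize}
Let $U_\varphi$ be the set of cards with $\dr\varphi$ among their requests. We
take $\Theta_\varphi$ to be the conjunction of
$\Alw\bigwedge_{a\ne b}\neg(a\wedge b)$ with the following transcriptions of
the conditions in Definition~\ref{def:cert}:
\[
\begin{array}{ll}
\text{(C1)}\ \ \Alw\bigwedge_a\bigl(a\to\Left(\sigma^l_a)\bigr),\qquad &
\text{(C2)}\ \ \Alw\bigwedge_a\bigl(a\to\Right(\sigma^r_a)\bigr),\\[5pt]
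\text{(C3)}\ \ \F\,U_\varphi\vee\Pa\,U_\varphi, &
\text{(C4)}\ \ \Alw\bigwedge_{a,e}\bigl(a\to\neg\Right(\sigma_{a,e})\bigr).
\end{array}
\]
The atoms and cards can be listed in time $2^{O(n^2)}$. Writing
$\Theta_\varphi$ then takes time polynomial in their number, in $n$, and in
$K\le2^n$.
\end{proof}

Let $\dom$ be the disjunction of all cards. Each basic class is defined by an
LTL formula $\Delta$, evaluated at position $0$:
\[
\begin{array}{ll}
\text{finite linear orders:}\quad &
\dom\wedge\Y\Hi\neg\dom\wedge\F\neg\dom\wedge\Gl(\X\,\dom\to\dom),\\
\bbN: & \Gl\,\dom\wedge\Y\Hi\neg\dom,\\
-\bbN: & \Hi\,\dom\wedge\X\Gl\neg\dom,\\
\bbZ: & \Alw\,\dom,\\
\text{all domains:} & \top.
\end{array}
\]
For a union of basic classes, take the disjunction of the corresponding
formulae.

The decision procedure writes down $\Theta_\varphi\wedge\Delta$ and tests it
for satisfiability. It is correct by Theorem~\ref{thm:cert} and
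Lemma~\ref{lem:translation}, and it runs in space $2^{O(n^2)}$ by
Proposition~\ref{prop:ltl}.

\section{EXPSPACE-completeness of MPNL}\label{sec:complete}

The lower bound is due to~\cite{RPNL}. To keep the paper self-contained, we
prove it for all our classes at once, by the usual encoding of computations in
a metric temporal logic (compare~\cite{AH}).

\begin{lemma}\label{lem:hard}
Satisfiability of MPNL is EXPSPACE-hard over every class of domains that
contains, for each $j$, a finite or infinite set of more than $j$ consecutive
integers.
\end{lemma}

\begin{proof}
Fix a deterministic one-tape Turing machine that, on input $u$, stays within
its first $2^{q(|u|)}>|u|$ cells, where $q$ is a polynomial. Let halting
configurations repeat forever, and put $N=2^{q(|u|)}+1$. Write each
configuration as a separator followed by $N-1$ cells, with the state attached
to the scanned cell. The computation on $u$ becomes a word
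$\gamma_0\gamma_1\cdots$ over a fixed alphabet $\Gamma$, and there is a fixed
function $f$ with
\[
\gamma_{i+N+1}=f(\gamma_i,\gamma_{i+1},\gamma_{i+2})\qquad\text{for all }i\ge0.
\]
For $|u|+2\le i<N$, the symbol $\gamma_i$ is the blank $\beta$.

For $a\in\Gamma$, take an atomic proposition $p_a$ and put $S(a)=\dr p_a$. Put
also $[k]\alpha=\Dr(\len_{=k}\to\alpha)$. These formulae depend only on the
right endpoint of an interval, so we speak of their truth at a point. Let
$\varphi_u$ be the conjunction of
\begin{align}
&\Dr(\dr\neg\len_{<1}\to\dr\len_{=1}),\label{h:gap}\\
&\textstyle\bigwedge_{i\in\{0,\dots,|u|+1\}\cup\{N\}}[i]S(\gamma_i)\ \wedge\
 \Dr\bigl((\neg\len_{<|u|+2}\wedge\len_{<N})\to S(\beta)\bigr),\label{h:init}\\
&\textstyle\Dr\bigwedge_{a,b,c\in\Gamma}
 \bigl((S(a)\wedge[1]S(b)\wedge[2]S(c))\to[N+1]S(f(a,b,c))\bigr),\label{h:step}\\
&\textstyle\Dr\bigl(\bigwedge_{a\ne b}\neg(S(a)\wedge S(b))\bigr)\ \wedge\
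 \dr\bigvee_{a\in\Gamma_{\mathrm{acc}}}S(a),\label{h:acc}
\end{align}
where $\Gamma_{\mathrm{acc}}$ is the set of symbols carrying an accepting
state. Since constants are written in binary, $\varphi_u$ can be computed in
polynomial time.

Suppose that $\varphi_u$ holds at a point $z$ of a model over any domain $D$.
By \eqref{h:gap}, the set $I=\{i\ge0: z+i\in D\}$ is an initial segment of
$\bbN$. By \eqref{h:init}, \eqref{h:step}, and induction, $S(\gamma_i)$ holds
at $z+i$ for every $i\in I$. By \eqref{h:acc}, some $\gamma_i$ belongs to
$\Gamma_{\mathrm{acc}}$, so the machine accepts $u$.

Conversely, let $\gamma_j\in\Gamma_{\mathrm{acc}}$. Choose in the class a set
$D$ of consecutive integers, and a point $z$, with $z,\dots,z+j\in D$. Let
$p_a$ hold exactly on the intervals $[z+i,z+i]$ of $D$ with $i\ge0$ and
$\gamma_i=a$. At each such point $z+i$, the formula $S(a)$ then holds iff
$a=\gamma_i$. Hence \eqref{h:gap}--\eqref{h:acc} hold at $z$. For
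\eqref{h:step}, note that either $z+i+N+1\notin D$, and the conclusion holds
vacuously at $z+i$, or all four points involved belong to $D$.
\end{proof}

Every basic class meets the hypothesis of Lemma~\ref{lem:hard}. Together with
the procedure of Section~\ref{sec:procedure}, this gives the theorem of
Bresolin, Montanari, Sala, and Sciavicco.

\begin{theorem}\label{thm:main}
With length constraints written in binary, satisfiability of MPNL is
EXPSPACE-complete over the finite linear orders, over $\bbN$, over $-\bbN$,
over $\bbZ$, over the class of all non-empty subsets of $\bbZ$, and over every
non-empty union of these classes.
\end{theorem}

\end{document}
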